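# Lower bounds for potential reduction and for barrier functions in problems involving Lyapunov inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vandenberghe and Boyd showed that their primal-dual potential reduction method handles $L$ Lyapunov inequalities of size $m$ in $O(m^{5.5}L^{1.5})$ operations per digit of accuracy. We show that this bound is attained, in exact arithmetic, for fixed algorithm parameters and all $m,L\ge5$ with $mL$ large enough. Our example needs $\Omega(\sqrt{mL})$ iterations per digit, and in at least half of them the preconditioned conjugate gradient algorithm fails the early termination test for $\Omega(m^2)$ steps. The plane search may be exact, or may consist of a fixed number of Newton steps. The data have logarithmic bit length.

We then show that a better barrier cannot lower the order of the iteration bound when $L\le m$. We give $L$ Lyapunov inequalities with 0–1 data whose optimal barrier parameter is *exactly* $mL-L(L-1)/2$, even if extra variables are allowed. This determines the worst-case optimal parameter exactly for $L\ge m$, asymptotically for $L=o(m)$, and within a factor $4/3$ in all cases. For $L\le m/2$, the common quadratic Lyapunov functions of $L$ stable matrices can require a parameter of at least $L(m-L)$.

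**Key words:** interior point algorithms, Lyapunov inequalities, conjugate gradients, self-concordant barriers, lower bounds.

## 1 Introduction

### 1.1 Motivation

We consider the problem

$$\min \mathbf{Tr}\,EP,\qquad X_k=A_kPB_k+B_k^TPA_k^T+D_k\ge0,\quad k=1,\dots,L, \tag{1}$$

where all matrices are $m\times m$, and $E$, $D_k$ and the variable $P$ are symmetric. The operation count of Vandenberghe and Boyd [14] for this problem is a product of three factors:

- $O(\sqrt{mL})$ iterations per digit, where $mL$ is the parameter of the logarithmic barrier;
- $O(m^2)$ conjugate gradient steps per iteration;
- $O(m^3L)$ operations per conjugate gradient step.

There are good reasons to suspect that the product is too large. The plane search can take long steps. The conjugate gradient algorithm may stop as soon as a rather weak test is met, and the analysis takes no credit for this. In the experiments of [14] the first factor grows very slowly and the second is about $m$.

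One may also suspect the barrier. All $L$ inequalities involve the same variable, and each is described by $O(m^2)$ numbers, against $O(m^4)$ for a general linear matrix inequality in $P$. Such special sets might have barriers with a parameter far below $mL$.

In this paper we show that, in the worst case, both suspicions are unfounded.

### 1.2 Main results

The first result (Theorem 1) concerns the algorithm of [14], run in exact arithmetic with parameters $\nu$ and $\theta$ satisfying $1\le\nu\le\theta\sqrt{mL}/3$. For $m,L\ge5$ and $0<\epsilon<1$ we construct a problem and a starting point for which the algorithm, with exact plane search, performs at least

$$\frac{(m-4)^2\sqrt{mL}}{64\,\nu}\,\log\frac1\epsilon \tag{2}$$

conjugate gradient steps to reduce the duality gap by the factor $\epsilon$. This holds for every stopping rule that respects the test of [14]. Similar bounds hold for two other step length rules proposed there.

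The second result (Theorem 4) concerns all self-concordant barriers. Let $\vartheta(m,L)$ be the supremum, over strictly feasible problems (1), of the optimal barrier parameter of the feasible set. We prove that

$$mL-\binom L2\le\vartheta(m,L)\le\min\left\{mL,\binom{m+1}2\right\}\quad(L\le m),\qquad \vartheta(m,L)=\binom{m+1}2\quad(L\ge m). \tag{3}$$

The upper bounds are known, and the lower bound is always at least three quarters of the upper bound. Theorem 5 gives a similar lower bound for common quadratic Lyapunov functions. Theorem 6 turns both into iteration bounds for short-step primal-dual methods.

### 1.3 A brief account of earlier work

The algorithm of [14] extends the linear programming method of Gonzaga and Todd [5]. Bertsimas and Luo [3] showed that the square-root iteration bound is tight for several potential reduction methods for linear programming, and Todd and Ye [13] gave lower bounds for long-step primal-dual methods. The slow outer iteration in our example is the familiar zigzag of steepest descent [1], and we do not regard it as new in itself.

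Slow convergence on a single linear system is also well understood. Large outlying eigenvalues delay the conjugate gradient algorithm [2], and there are lower bounds for general matrix-vector algorithms [4].

These two kinds of result cannot simply be multiplied. Here the linear systems are generated by the algorithm, they have Lyapunov structure, and they need only be solved very roughly. Moreover, an early stop in one iteration changes all later systems. We know of no earlier example on which the product bound is attained.

The logarithmic barrier is optimal for the positive semidefinite cone [6, 9]. Every convex set in $\mathbf R^v$ has a barrier with parameter at most $v$ [7], which gives the bound $\binom{m+1}2$ in (3). Song and Zhang [11] recently constructed a computable barrier for linear matrix inequalities whose parameter is $v$ up to logarithmic factors. The obvious special cases of (1), a single inequality or $L$ scalar inequalities, give lower bounds of order $\max\{m,L\}$ at best. By (3), neither these barriers nor any others improve on $mL$ by more than a constant factor in the worst case, as long as $L=O(m)$.

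Our proof uses a variant of the lower bound technique of Nesterov and Nemirovsky [9, §2.3], [8, §5.4]. The scaling with quadratic exponents in section 6 is borrowed from Strassen's degeneration of the matrix multiplication tensor [12].

### 1.4 Outline

Section 2 recalls the algorithm and section 3 describes the hard problem. Sections 4 and 5 analyze the search directions and the step lengths. Section 6, which can be read independently, treats arbitrary barriers. The longer proofs are in the appendix.

### 1.5 Notation

- We write $n=mL$. Inequalities between symmetric matrices refer to the semidefinite order.
- Matrices carry the inner product $\langle X,Y\rangle=\mathbf{Tr}\,X^TY$ and the corresponding norm. A star denotes the adjoint of a linear mapping.
- $\mathcal F_k(P)=A_kPB_k+B_k^TPA_k^T$.
- $\mathcal L$ is the subspace of all matrices $\mathcal F_1(P)\oplus\cdots\oplus\mathcal F_L(P)$. Its orthogonal complement $\mathcal L^\perp$ is taken among the symmetric block diagonal matrices.

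## 2 The algorithm

Everything in this section is taken from [14, §§2–5].

### 2.1 Potential function

A matrix $Z=Z_1\oplus\cdots\oplus Z_L\ge0$ is dual feasible if $\sum_k\mathcal F_k^*(Z_k)=E$. The algorithm updates a strictly feasible pair $X$, $Z$, and has two parameters, $\nu\ge1$ and $0<\theta\le0.35$. Define

$$\psi=n\log\frac{\langle X,Z\rangle}n-\log\det XZ,\qquad \phi=\nu\sqrt n\log\langle X,Z\rangle+\psi,\qquad \rho=\frac{n+\nu\sqrt n}{\langle X,Z\rangle}.$$

The function $\psi$ is nonnegative and vanishes on the central path. We stop when the duality gap $\langle X,Z\rangle$ is at most $\epsilon$ times its initial value. For fixed $\theta$ this takes $O(\nu\sqrt n\log(1/\epsilon)+\psi^{(0)}+1)$ iterations, where $\psi^{(0)}$ is the initial value of $\psi$.

### 2.2 Search direction

The implementation selects an inequality whose mapping $\mathcal F_j$ is invertible. We call it the *pivot*, and number the inequalities so that $j=1$. Define $T_Z$ by

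$$T_Z\left(Z_1^{1/2}\mathcal F_1(P)Z_1^{1/2}\right)=\bigoplus_{k=2}^LZ_k^{1/2}\mathcal F_k(P)Z_k^{1/2},$$

and define $T_X$ in the same way, with $X_k^{-1}$ in place of $Z_k$. The preconditioned mapping of [14, §5.2] is

$$\mathcal A(y_p,y_d)=\big(y_p\oplus T_Xy_p\big)\oplus\big((-T_Z^*y_d)\oplus y_d\big).$$

Its range is $X^{-1/2}\mathcal LX^{-1/2}\oplus Z^{-1/2}\mathcal L^\perp Z^{-1/2}$. A vector $y=(y_p,y_d)$ determines a search direction through

$$\mathcal Ay=X^{-1/2}\delta XX^{-1/2}\oplus Z^{-1/2}\delta ZZ^{-1/2}.$$

Up to a term orthogonal to the range of $\mathcal A$, the scaled gradient of $\phi$ is

$$\mathcal B=(\rho X^{1/2}ZX^{1/2}-I)\oplus(\rho Z^{1/2}XZ^{1/2}-I).$$

The conjugate gradient algorithm is applied to $\mathcal A^*\mathcal Ay=\mathcal A^*\mathcal B$, starting from zero. Let $\hat y$ be the exact solution, which gives the *Newton direction*. The $k$th iterate minimizes $\|\mathcal A(y-\hat y)\|$ over

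$$\mathcal K_k=\operatorname{span}\{(\mathcal A^*\mathcal A)^j\hat y\mid 1\le j\le k\}.$$

An iterate may be accepted only if

$$\frac{\langle\mathcal B,\mathcal Ay\rangle}{\|\mathcal Ay\|}\ge\theta. \tag{4}$$

We allow any stopping rule with this property.

### 2.3 Step lengths

The next pair is $X-p\,\delta X$, $Z-q\,\delta Z$. We consider three rules.

- **(E)** Minimize $\phi$ exactly over $p$ and $q$.
- **(N)** Starting at $p=q=0$, take a fixed number $k_0$ of damped Newton steps. With $f=-\log\det XZ$ regarded as a function of $(p,q)$, each step subtracts $(\delta p,\delta q)/(1+\lambda)$, where $\delta p=\phi_p/f_{pp}$, $\delta q=\phi_q/f_{qq}$, and $\lambda^2=f_{pp}\delta p^2+f_{qq}\delta q^2$.
- **(S)** Take $p=q=\theta/((1+\theta)\|\mathcal Ay\|)$. For this rule we put $k_0=1$.

## 3 A hard problem

### 3.1 The data

Let $m,L\ge5$ and $0<\epsilon<1$. Put

$$r=2\left\lfloor\frac{m-1}4\right\rfloor,\qquad s=\frac{r^2}2\ge\frac{(m-4)^2}8,\qquad R=\left\lceil\frac n\epsilon\right\rceil^2.$$

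We split the coordinates as $\mathbf R^m=\mathbf R\oplus\mathbf R^r\oplus\mathbf R^r\oplus\mathbf R^{m-2r-1}$. Let $e$, $a$, $b$ be the 0–1 indicator vectors of the first three groups, and let $E_0=ee^T$. Define the skew-symmetric matrices

$$S=\bigoplus_{\omega=1,3,\dots,r-1}\begin{bmatrix}0&\omega\\-\omega&0\end{bmatrix},\qquad\Omega=0\oplus S\oplus rS\oplus0,$$

and the $m\times m$ matrices $U=[\,e\ \ {-a}\ \ 0\cdots0\,]$ and $V=[\,b\ \ e\ \ 0\cdots0\,]$. The problem is to minimize $\mathbf{Tr}\,(I-E_0)P$ subject to

$$\begin{aligned}
X_1&=P+E_0\ge0,\\
X_2&=I-E_0PE_0\ge0,\\
X_3&=I+R\,(U^TPV+V^TPU)\ge0,\\
X_4&=I-R\,(U^TPV+V^TPU)\ge0,\\
X_k&=I+R\,(\Omega P+P\Omega^T)\ge0,\qquad k=5,\dots,L.
\end{aligned} \tag{5}$$

This has the form (1), with entries that are integers or half-integers of $O(\log(n/\epsilon))$ bits. The matrix $U^TPV+V^TPU$ is zero outside its leading block

$$\begin{bmatrix}2e^TPb&e^TPe-a^TPb\\ e^TPe-a^TPb&-2a^TPe\end{bmatrix}. \tag{6}$$

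The mappings $\mathcal F_2,\dots,\mathcal F_L$ vanish at $I-E_0$, so the first inequality is the only possible pivot.

**Theorem 1** *Let $1\le\nu\le\theta\sqrt n/3$. Apply the algorithm of section 2 to (5), in exact arithmetic and with any stopping rule that respects (4).*

*(a) For rule (E) there is a starting pair with $\psi^{(0)}\le\nu^2$ from which at least $\sqrt n\log(1/\epsilon)/(4\nu)$ iterations are needed. Every odd-numbered iteration takes $s+2$ conjugate gradient steps.*

*(b) For rules (N) and (S) there is a central starting pair from which at least $\sqrt n\log(1/\epsilon)/(2k_0)$ iterations are needed. Every iteration takes $s+2$ conjugate gradient steps.*

Part (a) gives (2). Each conjugate gradient step of [14] consists of $\Theta(L)$ dense matrix operations of size $m$. For fixed $\nu$, $\theta$, $k_0$ and for $\epsilon\le1/2$, the cost is therefore $\Theta(m^{5.5}L^{1.5}\log(1/\epsilon))$.

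The proof occupies the rest of this section and the next two.

### 3.2 A family of feasible pairs

Let $\Pi_1$ be the projection on the second group of coordinates, and let $\Pi_2=I-E_0-\Pi_1$. We divide the inequalities $2,\dots,L$ into two nonempty classes, putting $i(k)=1$ for $k\le\lceil L/2\rceil+1$ and $i(k)=2$ otherwise. Note that $i(2)=i(3)=i(4)=1$.

For all real $\alpha_1$, $\alpha_2$ we have

$$(\alpha_1\Pi_1+\alpha_2\Pi_2)\oplus0\oplus\cdots\oplus0\in\mathcal L,\qquad \alpha_1E_0\oplus\bigoplus_{k=2}^L\alpha_{i(k)}I\in\mathcal L^\perp. \tag{7}$$

The first inclusion holds because $\mathcal F_k(\Pi_i)=0$ for $k\ge2$. The second holds because $\mathcal F_2^*(I)=-E_0$, $\mathcal F_3+\mathcal F_4=0$, and $\mathcal F_k^*(I)=0$ for $k\ge5$.

Hence any $z_1,z_2>0$ define a strictly feasible pair

$$X_1=E_0+z_1\Pi_1+z_2\Pi_2,\quad Z_1=z_1E_0+\Pi_1+\Pi_2,\qquad X_k=I,\quad Z_k=z_{i(k)}I\quad(k\ge2). \tag{8}$$

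The diagonal matrix $XZ$ has $n_1$ entries $z_1$ and $n_2$ entries $z_2$, where

$$n_1=1+\operatorname{rank}\Pi_1+m\lceil L/2\rceil\ge n/2,\qquad n_2=n-n_1\ge n/2-m-1/2\ge n/4.$$

We put $u_i=\rho z_i-1$. By the definition of $\rho$,

$$n_1u_1+n_2u_2=\nu\sqrt n. \tag{9}$$

The Newton direction at (8) is easy to find. We have $\mathcal B=\Delta\oplus\Delta$ with $\Delta=\rho XZ-I=\Delta_p+\Delta_d$, where

$$\Delta_p=(u_1\Pi_1+u_2\Pi_2)\oplus0\oplus\cdots\oplus0,\qquad\Delta_d=u_1E_0\oplus\bigoplus_{k=2}^Lu_{i(k)}I.$$

Both families in (7) are preserved by congruence with $X^{\pm1/2}$ and $Z^{\pm1/2}$. Thus $\Delta_p$ lies in $X^{-1/2}\mathcal LX^{-1/2}$ and $\Delta_d$ is orthogonal to it. Likewise $\Delta_d$ lies in $Z^{-1/2}\mathcal L^\perp Z^{-1/2}$ and $\Delta_p$ is orthogonal to it. Therefore

$$\mathcal A\hat y=\Delta_p\oplus\Delta_d. \tag{10}$$

In other words, a step along the Newton direction multiplies $z_i$ by $1-pu_i$ in $X$, and by $1-qu_i$ in $Z$.

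## 4 Search directions

The Newton direction (10) depends on neither $R$ nor $\Omega$. These data affect only the effort needed to find it.

**Theorem 2** *Consider a pair (8) with $\epsilon/3\le z_1,z_2\le1/2$.*

*(a) If $u_1=0$, the first conjugate gradient iterate equals $\hat y$.*

*(b) If $u_2=0$ or $u_2=u_1$, every nonzero $y\in\mathcal K_{s+1}$ satisfies*

$$\frac{\langle\mathcal B,\mathcal Ay\rangle}{\|\mathcal Ay\|}<\frac{3\nu}{\sqrt n},$$

*and iterate number $s+2$ equals $\hat y$.*

The proof is in the appendix; the idea is as follows. The mapping $Y\mapsto SY-rYS$ is built from only $2r$ frequencies, but their differences fill all the odd integers between $-r^2$ and $r^2$. This gives $\mathcal A^*\mathcal A$ about $m^2/8$ large, well separated eigenvalues. Through the entry $e^TPe-a^TPb$ of (6), the Newton direction has a small component along each of them. The rest of it belongs to the single eigenvalue one, which the conjugate gradient algorithm reaches last.

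When $3\nu/\sqrt n\le\theta$, the test (4) is thus met for the first time at the step that solves the system exactly. *All stopping rules therefore return the same direction*, and we can follow the outer iteration in closed form.

## 5 Step lengths

### 5.1 Exact plane search

We prove Theorem 1(a). Let $h_i=\nu\sqrt n/n_i$, so that $h_1\le2\nu/\sqrt n<1/2$ and $h_2\le4\nu/\sqrt n$. For $\{i,j\}=\{1,2\}$, say that a pair (8) has *type $i$* if $u_j=0$. By (9) we then have $u_i=h_i$.

We start from $z_1=1/2$, $z_2=z_1/(1+h_1)$. The gap is $(n+\nu\sqrt n)z_2$, so this pair has type 1 and $\rho=1/z_2\le3$. Also,

$$\psi^{(0)}=n\log(1+\nu/\sqrt n)-n_1\log(1+h_1)\le n_1h_1^2/2\le\nu^2.$$

Suppose that the current pair has type $i$, that $z_1,z_2\le1/2$, and that the algorithm has not terminated. Then $\rho<3/\epsilon$, and hence $z_1,z_2\ge1/\rho>\epsilon/3$. By Theorem 2 the search direction is (10), and it takes $s+2$ steps to find if $i=1$.

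The plane search leaves $z_j$ fixed and varies $x=z_i(1-ph_i)$ and $z=z_i(1-qh_i)$ over all positive values. With $n'=\operatorname{rank}\Pi_i$, the potential is, up to a constant,

$$(n+\nu\sqrt n)\log\big(n'x+(n_i-n')z+n_jz_j\big)-n'\log x-(n_i-n')\log z.$$

This is a strictly convex function of $(\log x,\log z)$, and its gradient vanishes at

$$x=z=z_j/(1+h_j).$$

The new pair is therefore again of the form (8). It has type $j$, the value $z_i$ has decreased, and the gap has been divided by exactly $1+h_j\le\exp(4\nu/\sqrt n)$. Part (a) follows by induction. □

### 5.2 The other two rules

We prove Theorem 1(b), starting from $z_1=z_2=1/2$. Whenever $z_1=z_2$ the pair is central and $u_1=u_2=h$, where $h=\nu/\sqrt n$. As above, $z_i\ge1/\rho>\epsilon/3$ before termination, so Theorem 2(b) applies. A step with $p=q$ preserves $z_1=z_2$ and multiplies the gap by $t=1-ph$.

Rule (S) has $p=q$ and $\|\mathcal A\hat y\|=\nu$, so $1-1/\sqrt n\le t<1$.

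For rule (N), differentiation at a point with $p=q$ gives

$$\phi_p=-(m-1)h^2/t,\qquad f_{pp}=(m-1)h^2/t^2.$$

The same formulas hold for $q$, with $n-m+1$ in place of $m-1$. Hence $\delta p=\delta q=-t$ and $\lambda=\nu$. Each damped Newton step preserves $p=q$ and multiplies $t$ by $1-h/(1+\nu)\ge1-1/\sqrt n$.

In both cases an iteration multiplies the gap by at least $(1-1/\sqrt n)^{k_0}\ge\exp(-2k_0/\sqrt n)$. This proves part (b). □

### 5.3 Two variations

Theorem 1(a) also holds without the primal preconditioner, *i.e.*, when the primal part of $\mathcal A$ is $P\mapsto\bigoplus_kX_k^{-1/2}\mathcal F_k(P)X_k^{-1/2}$. To see this, take $\Pi_1=0$ and $\Pi_2=I-E_0$ in section 3.2.

At a pair of type 1 the primal part of $\hat y$ is then zero, so the proof of Theorem 2(b) is unchanged, and the plane search is over $z$ alone. At a pair of type 2 the primal and dual parts of $\hat y$ are each eigenvectors of $\mathcal A^*\mathcal A$. The first iterate is a positive multiple of $\hat y$ in each part, and the second is exact. Both give the same search plane, and section 5.1 applies.

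Problem (5) is sparse, repeats an inequality, and has singular mappings. None of these features is essential. When several pivots are available, [14] selects the largest $\|X_k^{-1}\|$ for the primal part and the largest $\|Z_k\|$ for the dual part.

**Theorem 3** *Fix $m$, $L$, $\epsilon$, $\nu$, $\theta$ as in Theorem 1, and let $t_0=\lceil\sqrt n\log(1/\epsilon)/(4\nu)\rceil$. There is a nonempty open set of data and starting points on which the preconditioned algorithm, with rule (E) and the pivots just described, needs at least $t_0$ iterations. Each odd-numbered iteration among the first $t_0$ takes at least $s+2$ conjugate gradient steps.*

Here $A_k$, $B_k$, $D_k$, $P^{(0)}$ and $Z^{(0)}$ vary freely, and $E=\sum_k\mathcal F_k^*(Z_k^{(0)})$. The proof, in the appendix, does not estimate the size of the open set.

## 6 Other barriers

The algorithm extends to any cone with a logarithmically homogeneous self-concordant barrier [14, §7.3]. The factor $\sqrt n$ is then replaced by the square root of the barrier parameter. We now ask how small that parameter can be.

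A *lift* of a convex set $Q$ is a closed convex set of which $Q$ is an affine image. Lifts include $Q$ itself and exact reformulations with extra variables. Barriers are taken on the relative interior.

### 6.1 General Lyapunov inequalities

For $0\le k<m$ define the symmetric matrix

$$M_k(P)=\big[\,P_{i,j+k}+P_{j,i+k}\,\big]_{i,j=1}^{m-k}.$$

The condition $M_k(P)\ge0$ is a Lyapunov inequality of size $m$ with 0–1 data. Let $A_k$ be the projection on the first $m-k$ coordinates and let $D_k=I-A_k$. Let $B_k$ map the unit vector $e_j$ to $e_{j+k}$ if $j\le m-k$, and to zero otherwise. Then $X_k=M_k(P)\oplus I$.

**Theorem 4** *Let $L\le m$ and*

$$Q=\{P\mid M_k(P)\ge0,\ k=0,\dots,L-1\},\qquad N=mL-\binom L2.$$

*Every self-concordant barrier for a lift of $Q$ has parameter at least $N$. The barrier $-\sum_k\log\det M_k(P)$ for $Q$ has parameter $N$.*

This proves (3); for $L>m$ we repeat an inequality.

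The theorem rests on a scaling. Let $W$ be any symmetric matrix with positive entries, and put

$$P_{ij}=W_{ij}\,t^{(i+j)^2}. \tag{11}$$

Divide row and column $i$ of $M_k(P)$ by $t^{(2i+k)^2/2}$. Since

$$(i+j+k)^2-\tfrac12(2i+k)^2-\tfrac12(2j+k)^2=-(i-j)^2,$$

the result has entries $(W_{i,j+k}+W_{j,i+k})\,t^{-(i-j)^2}$. As $t\to\infty$ it converges to a positive diagonal matrix. Hence

$$M_k(P)>0\quad\text{for all }k\text{ and all sufficiently large }t. \tag{12}$$

Conversely, $M_k(P)\ge0$ implies $P_{i,i+k}\ge0$. Roughly speaking, in the coordinates $W$ each Lyapunov inequality turns into the sign constraints on one whole diagonal of $P$. The feasible set then resembles an orthant of dimension $N$. The appendix completes the proof.

### 6.2 Common quadratic Lyapunov functions

The same effect occurs in the control problem of [14, §6.2]. A matrix is called *stable* if its eigenvalues have negative real part.

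**Theorem 5** *Let $L\le m/2$ and $N=L(m-L)$. There are stable rational matrices $A_1,\dots,A_L$ such that every self-concordant barrier for a lift of*

$$Q=\{P\mid A_kP+PA_k^T\le0,\ k=1,\dots,L\}$$

*has parameter at least $N$. The same holds if the constraint $P\ge I$ is added.*

The logarithmic barrier for this cone has parameter $mL$, so it is optimal to within the factor $1-L/m$. The proof is in the appendix.

### 6.3 Short-step methods

Nesterov and Todd [10] showed that the barrier parameter also bounds the length of a short-step primal-dual path from below. Their argument gives the following consequence.

**Theorem 6** *Let $Q$ and $N$ be as in Theorem 4 or 5. Consider any conic problem, over a proper cone, whose feasible set is a lift of $Q$. Let $F$ be any logarithmically homogeneous self-concordant barrier for the cone, and $F_*$ the conjugate barrier. Suppose a sequence of strictly feasible primal-dual pairs starts on the central path, and each step has length at most $1/2$ in the local norm of $F+F_*$. Then at least $\sqrt N\log(1/\epsilon)$ steps are needed to reduce the duality gap by the factor $\epsilon$.*

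**Proof.** Let $\vartheta$ be the parameter of $F$. Restricting $F$ to the feasible set shows that $\vartheta\ge N$. The function $F(X)+F_*(Z)+\vartheta\log\langle X,Z\rangle$ takes its minimum value at central pairs [9]. Hence $F+F_*$ must increase by at least $\vartheta\log(1/\epsilon)$.

The gradient of $F+F_*$ has local norm $\sqrt{2\vartheta}$. By the standard upper bound for self-concordant functions [8, §5.1], one step increases $F+F_*$ by at most $\tfrac12\sqrt{2\vartheta}+\log2-\tfrac12\le\sqrt\vartheta$. □

Rule (S) satisfies the step length condition.

## 7 Conclusions

### 7.1 Scope of the results

The worst-case count of [14] cannot be lowered by a better analysis of the plane search, the early termination test, or the preconditioner given there. Among short-step primal-dual methods, no barrier and no reformulation can guarantee fewer than order $\sqrt{\min\{mL,m^2\}}$ iterations per digit.

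Theorem 1 is a statement about an algorithm, and does not show that problem (1) is intrinsically this hard. It does not contradict the average-case estimate of [14]. Nor does it cover other preconditioners, reuse of information from earlier iterations, or step length rules other than (E), (N) and (S). In particular, it does not cover a plane search stopped at a fixed tolerance. The bound in part (a) weakens if $\nu$ grows with $n$.

### 7.2 An open question

For $1<L<m$ there remains a gap in (3), of at most a factor $4/3$. We do not know whether every set of $L\le m$ Lyapunov inequalities admits a barrier with parameter $mL-\binom L2$.

## References

[1] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method", Annals of the Institute of Statistical Mathematics 11 (1959) 1–16.

[2] O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method", Numerische Mathematik 48 (1986) 499–523.

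[3] D. Bertsimas and X. Luo, "On the worst case complexity of potential reduction algorithms for linear programming", Mathematical Programming 77 (1997) 321–333.

[4] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$", arXiv:2602.04842 (2026).

[5] C. C. Gonzaga and M. J. Todd, "An $O(\sqrt nL)$-iteration large-step primal-dual affine algorithm for linear programming", SIAM Journal on Optimization 2 (1992) 349–359.

[6] O. Güler and L. Tunçel, "Characterization of the barrier parameter of homogeneous convex cones", Mathematical Programming 81 (1998) 55–76.

[7] Y. T. Lee and M.-C. Yue, "Universal barrier is $n$-self-concordant", Mathematics of Operations Research 46 (2021) 1129–1148.

[8] Yu. Nesterov, Lectures on Convex Optimization (Springer, 2018).

[9] Yu. Nesterov and A. Nemirovsky, Interior-Point Polynomial Algorithms in Convex Programming (SIAM, Philadelphia, PA, 1994).

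[10] Yu. Nesterov and M. J. Todd, "On the Riemannian geometry defined by self-concordant barriers and interior-point methods", Foundations of Computational Mathematics 2 (2002) 333–361.

[11] Z. Song and R. Zhang, "A matrix Lee–Sidford barrier and faster semidefinite programming", arXiv:2611.30757 (2026).

[12] V. Strassen, "Relative bilinear complexity and matrix multiplication", Journal für die reine und angewandte Mathematik 375/376 (1987) 406–443.

[13] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", Annals of Operations Research 62 (1996) 233–252.

[14] L. Vandenberghe and S. Boyd, "A primal-dual potential reduction method for problems involving matrix inequalities", Mathematical Programming 69 (1995) 205–236.

## A Proofs

### A.1 Proof of Theorem 2

On $r\times r$ matrices define $\mathcal DY=SY-rYS$ and $J=\mathcal D^*\mathcal D$. Let $G$ be the $r\times r$ matrix of ones, so that $\|G\|=r$.

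**Lemma 1** *The mapping $J$ has exactly $s$ distinct eigenvalues, and $J\ge I$. There is a matrix $Y^\circ$ with $\|Y^\circ\|\le1$ such that $\langle Y^\circ,g(J)G\rangle=g(0)$ for every polynomial $g$ of degree less than $s$.*

**Proof.** The matrix $S$ has orthonormal complex eigenvectors with eigenvalues $\mathrm i\omega$, $\omega=\pm1,\pm3,\dots,\pm(r-1)$. Each has just two nonzero entries, $(1,\pm\mathrm i)/\sqrt2$, so its inner product with the vector of ones has modulus one.

The outer products of these vectors form an orthonormal eigenbasis of $\mathcal D$, with eigenvalues $\mathrm i(\omega-r\omega')$. The numbers $\omega-r\omega'$ run exactly once through the odd integers of absolute value less than $r^2=2s$. Every coefficient of $G$ in this basis has modulus one. This proves the first assertion and shows that

$$\|g(J)G\|^2=2\sum_jg(j^2)^2,$$

where $j$ runs through $1,3,\dots,2s-1$.

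For $\deg g<s$, Lagrange interpolation gives $g(0)=\sum_jw_jg(j^2)$, with $w_j=\prod_{l\ne j}(1-j^2/l^2)^{-1}$ and $l$ in the same range. Extending the product to all positive odd $l\ne j$ increases its absolute value. Differentiating

$$\cos(\pi x/2)=\prod_{l\text{ odd}}(1-x^2/l^2)$$

at $x=j$ then shows that $|w_j|\le4/(\pi j)$. Hence $\sum_jw_j^2\le(16/\pi^2)(\pi^2/8)=2$.

By the Cauchy–Schwarz inequality, $|g(0)|\le\|g(J)G\|$. The functional $g(J)G\mapsto g(0)$ is thus well defined and has norm at most one, and we let $Y^\circ$ represent it. □

Write $T=T_Z$ and $K=T^*T$.

**Lemma 2** *At a pair (8) with $\epsilon/3\le z_1,z_2\le1/2$, the matrix $E_0$ lies in a $K$-invariant subspace $\mathcal V$ of dimension at most $s+1$, on which $K\ge(n/\epsilon)^2I$. Moreover,*

$$|g(0)|\le(9/\epsilon)\,\|g(K)E_0\|\qquad\text{whenever }\deg g\le s. \tag{13}$$

**Proof.** Let $(\xi,Y)$ denote the symmetric matrix with leading entry $\xi$, with block $Y$ in the rows of the second group and the columns of the third, and with zeros elsewhere apart from $Y^T$. Then $E_0=(1,0)$ and $\|(\xi,Y)\|^2=\xi^2+2\|Y\|^2$.

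The space of these matrices is preserved by congruence with $Z_1^{-1/2}$. By (5) and (6) it is also preserved by each $\mathcal F_k^*\mathcal F_k$. Since $Z_2,\dots,Z_L$ are multiples of $I$, it is invariant under $K$. On this space the quadratic form of $K$ is

$$\|T(\xi,Y)\|^2=\xi^2+4R^2\big(\xi-z_1\langle G,Y\rangle\big)^2+\gamma\langle Y,JY\rangle,\qquad\gamma=2R^2\sum_{k\ge5}z_{i(k)}^2. \tag{14}$$

The three terms come from inequality 2, from inequalities 3 and 4, and from the remaining ones. Since $n\ge5m$, we have $\gamma\ge2R^2\epsilon^2/9\ge2m^2(n/\epsilon)^2$. Also,

$$\xi^2+2\|Y\|^2\le2\big(\xi-z_1\langle G,Y\rangle\big)^2+2m^2\|Y\|^2.$$

Comparing this with (14) gives $K\ge(n/\epsilon)^2I$ on this space.

Let $\mathcal V_j=\{(\xi,g(J)G)\mid\xi\in\mathbf R,\ \deg g<j\}$, so that $\mathcal V_0$ is spanned by $E_0$. From (14) we see that $K\mathcal V_j\subseteq\mathcal V_{j+1}$. By Lemma 1, $\mathcal V_{s+1}=\mathcal V_s$. We take $\mathcal V=\mathcal V_s$.

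To prove (13), put

$$\tau=\frac{z_1^2}\gamma,\qquad c=1+\frac1{4R^2}+\tau\langle G,J^{-1}G\rangle,\qquad Y_*=cY^\circ-\tau J^{-1}G,\qquad H=(z_1,Y_*).$$

Then $\langle G,Y_*\rangle=1+1/(4R^2)$. The bilinear form associated with (14) gives

$$\langle H,K(\xi,Y)\rangle=z_1\xi-z_1\big(\xi-z_1\langle G,Y\rangle\big)+\gamma\langle Y_*,JY\rangle=\gamma c\,\langle Y^\circ,JY\rangle.$$

By Lemma 1 this vanishes on $\mathcal V_{s-1}$. Hence $\langle H,K^jE_0\rangle=0$ for $1\le j\le s$, and so

$$\langle H,g(K)E_0\rangle=z_1g(0)\qquad(\deg g\le s).$$

Finally, $\tau r^2\le1/4$, which gives $c\le3/2$, $\|Y_*\|\le7/4$ and $\|H\|\le3$. Since $z_1\ge\epsilon/3$, inequality (13) follows. □

**Proof of Theorem 2.** We have $\mathcal A^*\mathcal A=I+\mathcal N$, where $\mathcal N=T_X^*T_X\oplus TT^*$. Comparing (10) with the definition of $\mathcal A$ shows that

$$T_X\hat y_p=0,\qquad T^*\hat y_d=-u_1E_0.$$

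If $u_1=0$, then $\mathcal N\hat y=0$, and part (a) follows.

In part (b), equation (9) gives in both cases

$$0<u_1\le2\nu/\sqrt n,\qquad\|\mathcal A\hat y\|^2=n_1u_1^2+n_2u_2^2=u_1\nu\sqrt n.$$

Split $\hat y=y^0+y^1$, where $y^1=(0,-u_1TK^{-1}E_0)$ and the inverse is taken on $\mathcal V$. Then $T^*y^0_d=0$ and $\mathcal Ny^0=0$. For $v\in\mathcal V$ we have

$$\mathcal N(0,Tv)=(0,TKv),\qquad\|\mathcal A(0,Tv)\|^2=\|Kv\|^2+\langle v,Kv\rangle,\qquad\langle\mathcal Ay^0,\mathcal A(0,Tv)\rangle=0. \tag{15}$$

Thus $\hat y$ lies in an invariant subspace of $\mathcal A^*\mathcal A$ of dimension at most $s+2$, and the conjugate gradient algorithm reaches it within $s+2$ steps. From (15) and Lemma 2 we also get

$$\|\mathcal Ay^0\|^2\le u_1\nu\sqrt n,\qquad\|\mathcal Ay^1\|^2\le u_1^2(1+n^{-2}).$$

Now let $y\in\mathcal K_{s+1}$. Then $y=g(\mathcal N)(I+\mathcal N)\hat y$ with $\deg g\le s$, *i.e.*,

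$$y=g(0)y^0+(0,Tv),\qquad v=-u_1K^{-1}(I+K)g(K)E_0.$$

By (15) and Lemma 2,

$$\|\mathcal Ay\|\ge\|Kv\|\ge u_1(n/\epsilon)^2\|g(K)E_0\|\ge u_1n^2|g(0)|/9.$$

Therefore

$$\begin{aligned}
\langle\mathcal B,\mathcal Ay\rangle=\langle\mathcal A\hat y,\mathcal Ay\rangle&=g(0)\|\mathcal Ay^0\|^2+\langle\mathcal Ay^1,\mathcal Ay\rangle\\
&\le\left(\frac9n+2\sqrt{1+n^{-2}}\right)\frac\nu{\sqrt n}\,\|\mathcal Ay\|.
\end{aligned}$$

Since $n\ge25$, the factor in parentheses is less than 3. □

### A.2 Proof of Theorem 3

Consider any sequence of problems and starting points converging to those of section 5.1, with arbitrary stopping rules that respect (4). We show by induction that their first $t_0$ iterations converge to the unperturbed ones, with eventually the stated numbers of conjugate gradient steps. This suffices, because the unperturbed gap is strictly above the termination level after fewer than $t_0$ iterations.

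Suppose the current pairs converge to a pair (8) of type $i$. Since $z_1,z_2\le1/2$, both $\|X_k^{-1}\|$ and $\|Z_k\|$ are strictly largest at $k=1$. The pivot is therefore eventually the first inequality, and $\mathcal A$ and $\mathcal B$ converge.

If $i=1$, the unperturbed conjugate gradient algorithm runs for $s+2$ steps. Its first $s+1$ iterates therefore depend continuously on $\mathcal A$ and $\mathcal B$, and they still fail (4) after a small perturbation. An accepted iterate thus has index at least $s+2$. By the minimizing property, its error is at most that obtained from the fixed polynomial that solves the unperturbed system, and this error tends to zero. If $i=2$, the same argument applies with index one. In both cases the accepted directions converge to (10).

A pair $X'$, $Z'$ in the search plane at which $\phi$ has not increased has bounded gap, because $\psi\ge0$. The identity

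$$\langle X',Z\rangle+\langle X,Z'\rangle=\langle X,Z\rangle+\langle X',Z'\rangle$$

then bounds $X'$ and $Z'$ uniformly. Both parts of (10) are nonzero, so $p$ and $q$ are uniformly bounded too.

On the feasible part of the unperturbed plane the gap is at least $n_jz_j>0$, where $j\ne i$. Hence the gaps of the pairs just considered are eventually bounded away from zero. Since $\phi$ is bounded above, so are their determinants. It follows that minimizers exist, and that each limit point of minimizers is strictly feasible and minimizes $\phi$ on the unperturbed plane. That minimizer is unique, which completes the induction. □

### A.3 Proof of Theorem 4

Let $F$ be a self-concordant barrier with parameter $\vartheta$ for a closed convex set $Q$, and let $\|h\|_x^2=\langle h,\nabla^2F(x)h\rangle$. We use three standard facts [8, Ch. 5], valid for $x$ in the interior of $Q$.

- (F1) If $\|h\|_x<1$, then $x+h$ is in the interior of $Q$.
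- (F2) If $t\ge0$ and $x+th$ is in the interior, then $\|h\|_{x+th}\ge\|h\|_x/(1+t\|h\|_x)$.
- (F3) $\langle\nabla F(x),y-x\rangle\le\vartheta$ for all $y\in Q$.

**Lemma 3** *Let $x_0,x_1,\dots,x_N\in Q$. Let $\ell_1,\dots,\ell_N$ be affine functions, nonnegative on $Q$, with $\ell_i(x_0)=0<\ell_i(x_i)$. Then every self-concordant barrier for a lift of $Q$ has parameter*

$$\vartheta\ge\sum_{i=1}^Nc_i,\qquad c_i=\frac{\ell_i(x_i)}{\sum_{j=1}^N\ell_i(x_j)}.$$

**Proof.** The hypotheses pass to a lift if we choose preimages of the points and compose the functions with the affine map. It is therefore enough to treat $Q$ itself, within its affine hull. By continuity we may assume that $x_1,\dots,x_N$ are interior points.

For $t\ge N$ put $h_i=(x_i-x_0)/(4t)$ and $x=x_0+\sum_ih_i$. By convexity, $x$ and $x+2th_i$ are interior points. The function $\ell_i$ is positive on the interior and vanishes at $x-h_i/c_i$, so (F1) gives $\|h_i\|_x\ge c_i$.

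Let $g_i(\tau)=F(x+\tau h_i)$. By (F2), $g_i''(\tau)\ge c_i^2/(1+\tau c_i)^2$. By (F3), $tg_i'(t)\le\vartheta$. Integrating from $0$ to $t$ gives

$$-g_i'(0)\ge\frac{tc_i^2}{1+tc_i}-\frac\vartheta t.$$

Applying (F3) once more, we find

$$\vartheta\ge\langle\nabla F(x),x_0-x\rangle=-\sum_ig_i'(0)\ge\sum_i\frac{tc_i^2}{1+tc_i}-\frac{N\vartheta}t.$$

Now let $t\to\infty$. □

**Proof of Theorem 4.** Let $\mathcal I$ be the set of positions $(i,i+k)$ with $0\le k<L$ and $1\le i\le m-k$. It has $N$ elements. For $\alpha\in\mathcal I$ the function $\ell_\alpha(P)=P_\alpha$ is nonnegative on $Q$, and it vanishes at $x_0=0$.

Fix $\eta>0$. Let $W^\alpha$ have entry one at $\alpha$ and at the transposed position, and entry $\eta$ elsewhere. Define $P^\alpha$ from $W^\alpha$ by (11), with the same $t$ for all $\alpha$. By (12), all $P^\alpha$ lie in $Q$ when $t$ is large. Lemma 3 then gives

$$\vartheta\ge\frac N{1+(N-1)\eta},$$

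and we let $\eta\to0$. The barrier stated in the theorem has parameter $\sum_{k<L}(m-k)=N$. □

### A.4 Proof of Theorem 5

We index the $L$ matrices by $k=1,3,\dots,2L-1$. Identify $\mathbf R^m$ with the real polynomials of degree less than $m$, the vector $e_j$ corresponding to the monomial of degree $j-1$. Define matrices $P_0$ and $S_k$ by

$$f^TP_0g=\int_{-1}^1f(-\mathrm i\omega)g(\mathrm i\omega)\,d\omega,\qquad f^TS_kg=\int_{-1}^1f(-\mathrm i\omega)(\mathrm i\omega)^kg(\mathrm i\omega)\,d\omega.$$

Their entries are rational, and $P_0$ is symmetric and positive definite. Since $k$ is odd, the substitution $\omega\to-\omega$ shows that $S_k$ is skew-symmetric. Moreover, $S_ke_j=P_0e_{j+k}$ for $j\le m-k$.

Let $D_k$ be the projection on the last $k$ coordinates, and put

$$H_k=P_0^{-1}(S_k+D_k),\qquad A_k=-H_k^T.$$

The $k$th constraint is then $H_k^TP+PH_k\ge0$. We have $H_ke_j=e_{j+k}$ for $j\le m-k$, so the leading block of size $m-k$ of $H_k^TP+PH_k$ is $M_k(P)$. We also have

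$$H_k^TP_0+P_0H_k=2D_k. \tag{16}$$

Let $\mathcal I$ be the set of positions $(i,i+k)$ with $k=1,3,\dots,2L-1$ and $1\le i\le m-k$. It has $mL-L^2=N$ elements. The functions $\ell_\alpha(P)=P_\alpha$, $\alpha\in\mathcal I$, are nonnegative on $Q$. By (16) they vanish at $x_0=\beta P_0$, where we choose $\beta$ so that $x_0>I$.

Take $P^\alpha$ as in the proof of Theorem 4, with $M_k(P^\alpha)>0$ for all $k$, and put $x_\alpha=x_0+\delta P^\alpha$. Then

$$H_k^Tx_\alpha+x_\alpha H_k=\begin{bmatrix}\delta M_k(P^\alpha)&O(\delta)\\O(\delta)&2\beta I+O(\delta)\end{bmatrix}.$$

For small $\delta>0$ this matrix is positive definite, as its Schur complement is $\delta M_k(P^\alpha)+O(\delta^2)$. For small $\delta$ we also have $x_\alpha>I$. By Lyapunov's theorem each $A_k$ is therefore stable.

The points $x_0$ and $x_\alpha$ are feasible, with or without the constraint $P\ge I$. Lemma 3 again gives $\vartheta\ge N/(1+(N-1)\eta)$, and we let $\eta\to0$. □
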